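# From Balanced 2-Cuts to Balanced $k$-Cuts with a Loss Independent of $k$

Claude

*Autonomous unpublished manuscript*

## Abstract

The balanced 2-cut problem has an exact continuous relaxation for very general balancing functions. For $k>2$ clusters, the methods that handle such functions give no bound on their distance from the optimum. We show that the $k$-cut problem reduces to the 2-cut problem with a loss that depends neither on $k$ nor on the graph. The balancing function may be any monotone or symmetric function that is submodular, or merely subadditive. An $\alpha$-approximation for 2-cuts then yields a partition into exactly $k$ sets within a factor $O(\alpha^3\log 2\alpha)$ of the optimum. A refined form of the reduction gives a polynomial-time $O(\log n)$-approximation for every $k$, using only values of the balancing function. For the subadditive class this is nearly optimal: polynomially many values do not suffice for a factor $o(\log n/\log\log n)$.

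## 1 Introduction

A balanced $k$-cut criterion scores a partition of a graph by adding up, over the $k$ clusters, the cut of the cluster divided by a balancing function. The ratio cut [1] and the normalized cut [2] are the classical examples. Other balancing functions reward a cluster for covering many features, or for separating cannot-link pairs [3]. For $k=2$ the problem is equivalent to minimizing a single ratio of Lovász extensions [4, 5].

Following [6], Rangapuram, Mudrakarta and Hein [7] sought an extension of this theory to $k>2$. They observed that greedy recursive splitting performs poorly, and proposed a sum-of-ratios relaxation with a descent method for submodular balancing functions. Their relaxation is proved exact when every vertex carries a membership constraint, in which case it is the discrete problem itself. Their method has no approximation guarantee. Two questions remain. Is the ability to compute good 2-cuts enough to compute good $k$-cuts? And how well can the general problem be approximated in polynomial time?

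The guarantees that we know of for $k>2$ concern additive balancing functions such as the volume. Higher-order Cheeger inequalities [8], recently made sharp by Li [9], bound the largest of $k$ ratios in terms of the square root of an eigenvalue. Louis and Makarychev [10] approximate the largest ratio within $O_\varepsilon(\sqrt{\log n\log k})$, but return only $(1-\varepsilon)k$ sets. Sun, Zhang and Zhou [11] improve a given approximate solution under a gap assumption. For $k=2$, a factor $O(\sqrt{\log n})$ is known when the balancing function is a graph cut [12, 13], and $O(\log n)$ when it is a hypergraph cut [14].

In this paper we answer the first question, and nearly settle the second, for the class of monotone or symmetric subadditive balancing functions. Section 3 shows that polynomially many approximate 2-cuts give an approximate $k$-cut, with a loss independent of $k$ and $n$. In particular, exact solutions of the relaxation of [5] give a constant-factor approximation for all $k$. Section 4 combines the reduction with Räcke's trees [15] to obtain an $O(\log n)$-approximation. Section 5 proves an unconditional lower bound of $\Omega(\log n/\log\log n)$ for this class. To our knowledge, no approximation guarantee was previously known for general submodular balancing functions and general $k$.

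We do not obtain a partition guarantee for all submodular functions that are neither monotone nor symmetric. The main example of this kind, the asymmetric ratio Cheeger cut of [6], is treated separately in Section 4.1.

## 2 Balanced Graph Cuts

Let $G$ be an undirected graph on $V$, $n=|V|$, with non-negative integer weights $w_{ij}$. We write $\mathrm{cut}(A,B)=\sum_{i\in A,j\in B}w_{ij}$, $\overline A=V\setminus A$ and $\mathrm{cut}(A)=\mathrm{cut}(A,\overline A)$. For vertex weights $\nu$ we put $\nu(A)=\sum_{v\in A}\nu(v)$. For $Y\subseteq A$ let
$$\mathrm{in}_A(Y)=\mathrm{cut}(Y,A\setminus Y),\qquad \mathrm{out}_A(Y)=\mathrm{cut}(Y,\overline A).$$
Note that $\mathrm{out}_A$ is a vertex weighting of $A$, and that
$$\mathrm{cut}(Y)=\mathrm{in}_A(Y)+\mathrm{out}_A(Y),\qquad \mathrm{cut}(A\setminus Y)=\mathrm{cut}(A)-\mathrm{out}_A(Y)+\mathrm{in}_A(Y).\tag{1}$$

Let $\mathcal A$ be a family of disjoint sets and $U$ the set of vertices that it does not cover. For $C\subseteq V$ and $\theta\in[0,1]$,
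$$\sum_{A\in\mathcal A}\mathrm{in}_A(C\cap A)\le \mathrm{cut}(C),\tag{2}$$
$$\mathrm{in}_U(C\cap U)+\theta\,\mathrm{out}_U(C\cap U)\le \mathrm{cut}(C)+\theta\sum_{A\in\mathcal A}\mathrm{out}_A(C\cap A).\tag{3}$$
Indeed, the left side of (2) counts distinct edges leaving $C$. An edge counted on the left of (3) either leaves $C$, or joins $C\cap U$ to some $C\cap A$ and has coefficient $\theta$.

**Definition 1.** A function $\hat S:2^V\to\mathbb R_+$ with $\hat S(\emptyset)=0$ is **subadditive** if $\hat S(A\cup B)\le\hat S(A)+\hat S(B)$ for all $A,B$. It is **admissible** if, in addition, it is monotone or symmetric ($\hat S(A)=\hat S(\overline A)$).

Every admissible function satisfies
$$\hat S(A\setminus B)\le \hat S(A)+\hat S(B).\tag{4}$$
This is trivial in the monotone case. In the symmetric case it holds because $A\setminus B$ is the complement of $\overline A\cup B$.

Non-negative submodular functions are subadditive. So the balancing functions of the ratio, normalized and Cheeger cuts are admissible, as are coverage functions, matroid ranks, entropies, and graph and hypergraph cut functions. In algorithmic statements, $\hat S$ is integer-valued and given by a value oracle. "Polynomial" refers to $n$ and the bit length of the data.

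### 2.1 Balanced $k$-cuts

The *ratio* of a set is $\phi(C)=\mathrm{cut}(C)/\hat S(C)$, with $\phi(C)=\infty$ if $\hat S(C)=0$. For $k\ge2$, the balanced $k$-cut problem is
$$\mathrm{OPT}_k=\min_{(C_1,\dots,C_k)}\mathrm{BCut}(C_1,\dots,C_k),\qquad \mathrm{BCut}(C_1,\dots,C_k)=\sum_{i=1}^k\phi(C_i),$$
where the minimum is over partitions of $V$ into $k$ non-empty sets.

A **$\lambda$-packing** is a family of disjoint sets of ratio at most $\lambda$. It need not cover $V$. Let $N(\lambda)$ be the largest size of a $\lambda$-packing, and let $h_j=\min\{\lambda\ge 0:N(\lambda)\ge j\}$ be the $j$-th Cheeger constant. Among any $k$ disjoint sets the $j$-th smallest ratio is at least $h_j$. Hence
$$h_1+\dots+h_k\le \mathrm{OPT}_k.\tag{5}$$
We assume $h_k<\infty$ throughout.

The following trimming step is familiar from cut improvement for additive balancing functions [16, 17], [11, Lemma 3.3]. It needs only subadditivity.

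**Lemma 1.** *Let $\hat S$ be subadditive and $\phi(A)\le\Phi<\infty$. If $Y\subseteq A$ satisfies $\mathrm{out}_A(Y)-\mathrm{in}_A(Y)>\Phi\,\hat S(Y)$, then $\phi(A\setminus Y)<\Phi$.*

**Proof:** By (1), $0\le \mathrm{cut}(A\setminus Y)<\Phi(\hat S(A)-\hat S(Y))\le\Phi\,\hat S(A\setminus Y)$. $\square$

### 2.2 The 2-cut subproblem

The reduction solves problems of the form
$$\min_{X\subseteq U,\ R(X)>0}\ \frac{\mathrm{in}_U(X)+\mu(X)}{R(X)},\tag{6}$$
where $U\subseteq V$ and $\mu\in\mathbb R_+^U$. Only three types of instance $(U,\mu,R)$ occur. Here $c,\tau>0$ and $\nu\in\mathbb R^U_+$.

- (a) $R(X)=c\,\hat S(X)$, and $\mu$ is a multiple of $\mathrm{out}_U$.
- (b) $R(X)=c\min\{\nu(X),\tau\}$.
- (c) $R(X)=c\min\{\nu(X),\nu(U\setminus X)\}$, and $\mu=0$.

We track the errors in the two terms of the numerator separately.

**Definition 2.** Let $1\le\beta\le\alpha$. Given such an instance, an **$(\alpha,\beta)$-solver** either returns $X\subseteq U$ with
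$$R(X)>0,\qquad \mathrm{in}_U(X)/\alpha+\mu(X)/\beta\le R(X),$$
or *fails*. It may fail only if no $Y\subseteq U$ has $R(Y)>0$ and $\mathrm{in}_U(Y)+\mu(Y)\le R(Y)$.

Thus a failure certifies that $R(Y)\le \mathrm{in}_U(Y)+\mu(Y)$ for all $Y\subseteq U$. An $\alpha$-approximation algorithm for (6) gives an $(\alpha,\alpha)$-solver: return its output if the value is at most $\alpha$, and fail otherwise.

**Proposition 1.** *Let $\hat S$ be admissible. Up to a factor 2 in the objective, each instance of (6) is a balanced 2-cut problem on at most $n+1$ vertices with a symmetric subadditive balancing function. If $\hat S$ is submodular, so is this function.*

**Proof:** This is immediate for type (c), and for type (a) with symmetric $\hat S$ and $U=V$. Otherwise add to $G[U]$ a vertex $\omega$, joined to each $v$ with weight $\mu(v)$. Let $R'(C)$ be the value of $R$ on the side of the cut $C$ that avoids $\omega$. The 2-cut objective for $R'$ is twice the ratio in (6).

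For type (a) with symmetric $\hat S$, the function $R'$ is $c\hat S$ with $\overline U$ contracted to $\omega$, so it inherits the properties of $\hat S$. In the remaining cases $R$ is monotone. Let $f(C)=R(C)$ if $\omega\notin C$, and $f(C)=0$ otherwise. Checking which of $A,B$ contain $\omega$ shows that $f(A\cup B)$ and $f(A\cap B)$ are each at most $f(A)+f(B)$. If $R$ is submodular, the same bound holds for their sum. The claims follow from $R'(C)=f(C)+f(\overline C)$. $\square$

By the exact relaxation of [5], each instance is therefore equivalent to minimizing the total variation divided by the Lovász extension of its balancing function. Optimal thresholding turns any continuous solution into a set that is at least as good.

## 3 Reduction of the Balanced $k$-Cut Problem to 2-Cuts

Removing one good set from the graph can spoil many clusters of an optimal solution. To obtain exactly $k$ sets, each set that we output may spoil at most one cluster, in an amortized sense. We first achieve this for vertex weights and a fixed ratio threshold. We then pass to general balancing functions, and finally combine different thresholds.

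Throughout this section we fix an $(\alpha,\beta)$-solver and put
$$\theta=\beta/\alpha,\qquad r=\lceil\log_{3/2}(14\beta)\rceil\ge7,\qquad K_0=112\,\alpha\beta r,\qquad K=6(\alpha+2\beta K_0).$$
Thus $K=O(\alpha\beta^2\log2\beta)$. "Compute" means in polynomial time, with polynomially many calls to the solver.

### 3.1 Packings for vertex weights

We take sets of the smallest available size first. Each one is shrunk until it is either too small to do much harm, or so well connected that only one cluster depends on it. The first step is a form of small-set expansion [18]. The connectivity condition is a variant of the well-linkedness used in [19].

**Lemma 2.** *Let $\hat S=\nu$ be given by non-negative integer vertex weights. For every $\lambda>0$ one can compute a $K_0\lambda$-packing with at least $N(\lambda)$ members.*

**Proof:** Put $L=\alpha r$ and $\Lambda=14\beta r\lambda$. For $Y\subseteq A$ define
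$$m_A(Y)=\mathrm{out}_A(Y)+4L\lambda\,\nu(Y),\qquad m(A)=m_A(A)=\mathrm{cut}(A)+4L\lambda\,\nu(A).$$

*Algorithm.* Start with $U=V$. In each round, call the solver on
$$\big(U,\ \theta m_U,\ \Lambda\min\{\nu(\cdot),\tau\}\big)\tag{7}$$
for all powers of two $\tau$ with $\frac12\le\tau\le\nu(V)$. Stop if all calls fail. Otherwise let $\tau$ be the smallest successful value and $A$ the returned set. Since $\theta/\beta=1/\alpha$ and $\mathrm{in}_U(A)+m_U(A)=m(A)$,
$$\nu(A)>0,\qquad m(A)\le14\beta L\lambda\min\{\nu(A),\tau\}.\tag{8}$$

We now shrink $A$. If $m(A)\le L\lambda\tau$, call $A$ *small* and stop shrinking. Otherwise call the solver on $(A,0,R)$ with $R(Y)=\min\{m_A(Y),m_A(A\setminus Y)\}/L$. If it fails, call $A$ *linked* and stop shrinking. In that case
$$m_A(Y)\le L\,\mathrm{in}_A(Y)\quad\text{for all }Y\subseteq A\text{ with }m_A(Y)\le m(A)/2.\tag{9}$$
If it succeeds, the returned set or its complement in $A$ is a set $Y$ with
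$$0<m_A(Y)\le m(A)/2,\qquad \mathrm{in}_A(Y)\le m_A(Y)/r.$$
Let $q=m(A)/\nu(A)$. If $m(A\setminus Y)<q\,\nu(A\setminus Y)$, replace $A$ by $A\setminus Y$. Otherwise replace $A$ by $Y$. Continue until $A$ is small or linked. Then output $A$ and remove it from $U$.

*Ratios.* By (1), $m(A\setminus Y)=m(A)-m_A(Y)+\mathrm{in}_A(Y)$. So a replacement of the first kind decreases both $m(A)$ and $q$. For one of the second kind,
$$q\,\nu(Y)\ge m(A)-m(A\setminus Y)\ge(1-\tfrac1r)\,m_A(Y)>0,\qquad m(Y)\le(1+\tfrac1r)\,m_A(Y)\le\tfrac23m(A).$$
It therefore multiplies $q$ by at most $\frac{r+1}{r-1}$ and $m(A)$ by at most $\frac23$. By (8), it occurs at most $r$ times in a round. As $(\frac{r+1}{r-1})^r\le8$ for $r\ge7$, the output satisfies
$$\mathrm{cut}(A)\le m(A)\le 8\cdot14\beta L\lambda\,\nu(A)=K_0\lambda\,\nu(A).$$

*Number of sets.* Fix a $\lambda$-packing $\mathcal C$ of size $N(\lambda)$. We charge its members, and call $C\in\mathcal C$ *live* while its total charge is below 1.

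- A linked output $A$ charges 1 to the member $C$ with $m_A(C\cap A)>m(A)/2$, if there is one. There is at most one.
- A small output $A$ charges $m_A(C\cap A)/(L\lambda\nu(C))$ to every live $C$.

Suppose $C$ is live at the start of a round. Sum over the previous outputs, using (9) and (2) for the linked ones and the charges for the small ones. This gives
$$\sum_A m_A(C\cap A)\le L\,\mathrm{cut}(C)+L\lambda\nu(C)\le2L\lambda\nu(C).$$
In particular $\nu(C\cap U)\ge\nu(C)/2$. By (3) and $\theta L=\beta r\ge1$,
$$\mathrm{in}_U(C\cap U)+\theta m_U(C\cap U)\le(1+2\theta L+4\theta L)\,\lambda\nu(C)\le\Lambda\nu(C)/2 .$$
So the call (7) succeeds for every $\tau\ge\nu(C)/2$. One of the tested values lies in $[\nu(C)/2,\nu(C))$. Hence the algorithm does not stop in this round, and it selects a value $\tau<\nu(C)$.

It follows that a small output distributes a total charge of at most $m(A)/(L\lambda\tau)\le1$. A linked output also distributes at most 1. When the algorithm stops, no member of $\mathcal C$ is live. Thus there are at least $|\mathcal C|$ outputs. $\square$

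### 3.2 Packings for subadditive balancing functions

A general balancing function provides no additive notion of size. We apply Lemma 2 inside a good set instead, with the boundary of that set as the vertex weighting. If the set would spoil many clusters, this produces equally many good subsets.

**Lemma 3.** *Let $\hat S$ be subadditive. For every $\lambda>0$ one can compute a $K\lambda$-packing with at least $N(\lambda)$ members.*

**Proof:** In this proof put $L=2K_0$, $\Lambda=2(1+\theta L)\lambda$ and $\Phi=\alpha\Lambda$, so that $3\Phi=K\lambda$. To *probe* a set $U$ means to call the solver on $(U,\theta\,\mathrm{out}_U,\Lambda\hat S)$. A successful probe returns $X\subseteq U$ with $\phi(X)\le\Phi$.

*Algorithm.* Start with $U=V$. In each round, probe $U$, and stop if the probe fails. Otherwise let $A$ be the returned set and proceed as follows.

1. Probe $A\setminus\{v\}$ for each $v\in A$. If some probe returns a set $X$, replace $A$ by $X$ and repeat step 1.
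2. If $\mathrm{cut}(A)=0$, let $\mathcal Y_A=\{A\}$ and go to step 4. Otherwise let $\mathcal Y_A$ be the result of Lemma 2 for the graph $G[A]$, the weights $\mathrm{out}_A$ and the threshold $1/L$.
3. If some $Y\in\mathcal Y_A$ has $\mathrm{out}_A(Y)-\mathrm{in}_A(Y)>\Phi\hat S(Y)$, replace $A$ by $A\setminus Y$ and go to step 1.
4. Output the members of $\mathcal Y_A$ and remove $A$ from $U$.

By Lemma 1, $\phi(A)\le\Phi$ holds throughout. Every replacement makes $A$ smaller, so the number of steps is polynomial. Let $\mathcal A$ be the family of sets removed in step 4.

*Ratios.* Let $A\in\mathcal A$. If $\mathrm{cut}(A)=0$, the output has ratio 0. Otherwise each $Y\in\mathcal Y_A$ has $\mathrm{out}_A(Y)>0$ and $\mathrm{in}_A(Y)\le \mathrm{out}_A(Y)/2$. Since step 3 did not apply, $\Phi\hat S(Y)\ge \mathrm{out}_A(Y)/2>0$. Thus $\mathrm{cut}(Y)\le\frac32\mathrm{out}_A(Y)\le3\Phi\hat S(Y)$.

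*Number of sets.* Fix a $\lambda$-packing $\mathcal C$ of size $N(\lambda)$. Say that $A\in\mathcal A$ *catches* $C\in\mathcal C$ if
$$A\subseteq C\qquad\text{or}\qquad \mathrm{out}_A(C\cap A)>L\,\mathrm{in}_A(C\cap A).$$
We claim that $A$ catches at most $|\mathcal Y_A|$ members. If $A\subseteq C$, it catches only $C$. Moreover $\mathcal Y_A\ne\emptyset$, because for $\mathrm{cut}(A)>0$ the family $\{A\}$ is a $1/L$-packing for the instance in step 2. If $A$ lies in no member of $\mathcal C$, the intersections of $A$ with the caught members form a $1/L$-packing for that instance, and Lemma 2 gives the claim.

It remains to show that every $C\in\mathcal C$ is caught. Suppose that $C$ is not. For $A\in\mathcal A$, let $Y=C\cap A$ and choose $v\in A\setminus C$. The probe of $A\setminus\{v\}$ failed, and $\theta\le1$. Hence
$$\Lambda\hat S(Y)\le \mathrm{in}_{A\setminus\{v\}}(Y)+\theta\,\mathrm{out}_{A\setminus\{v\}}(Y)\le \mathrm{in}_A(Y)+\theta\,\mathrm{out}_A(Y)\le(1+\theta L)\,\mathrm{in}_A(Y).$$
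Summing and using (2) gives
$$\sum_{A\in\mathcal A}\hat S(C\cap A)\le(1+\theta L)\,\mathrm{cut}(C)/\Lambda\le\hat S(C)/2.$$
For the final set $U$, subadditivity now gives $\hat S(C\cap U)\ge\hat S(C)/2>0$. By (3) and (2),
$$\mathrm{in}_U(C\cap U)+\theta\,\mathrm{out}_U(C\cap U)\le(1+\theta L)\,\mathrm{cut}(C)\le\Lambda\hat S(C)/2\le\Lambda\hat S(C\cap U).$$
So the last probe of $U$ could not have failed, a contradiction. $\square$

### 3.3 From packings to the sum of ratios

Lemma 3 controls the largest ratio, which by itself may lose a factor $k$ in the sum. The next lemma shows that packings have an approximate exchange property, similar to that of a matroid. Enlarging a packing by $g$ members requires only $2g$ new sets.

**Lemma 4.** *Let $\hat S$ be subadditive, let $\mathcal A$ and $\mathcal B$ be $\sigma$-packings, and let $1\le g\le|\mathcal B|-|\mathcal A|$. One can compute a packing with $|\mathcal A|+g$ members of the following form. At most $2g$ members are new and have ratio at most $5\sigma$. The others are subsets of distinct members of $\mathcal A$, each with ratio no larger than that of the member containing it.*

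**Proof:** While there are $A\in\mathcal A$ and $B\in\mathcal B$ such that Lemma 1 applies with $\Phi=\phi(A)$ and $Y=A\cap B$, replace $A$ by $A\setminus B$. This lowers the ratio of $A$ and happens at most $n$ times. Afterwards, for all $A$ and $B$,
$$\mathrm{out}_A(A\cap B)\le \mathrm{in}_A(A\cap B)+\sigma\hat S(A\cap B).\tag{10}$$

The *pieces* of $B\in\mathcal B$ are the sets $A\cap B$ for $A\in\mathcal A$, together with the *outer piece* $B\setminus\bigcup\mathcal A$. An edge between two different pieces is counted by at least one term $\mathrm{out}_A(A\cap B)$. Summing over the pieces $P$ of $B$, and using (10), (2) and subadditivity,
$$\sum_P\mathrm{cut}(P)\le \mathrm{cut}(B)+2\sum_A\mathrm{out}_A(A\cap B)\le3\,\mathrm{cut}(B)+2\sigma\sum_P\hat S(P)\le5\sigma\sum_P\hat S(P).$$
Since $\sum_P\hat S(P)\ge\hat S(B)>0$, some piece has ratio at most $5\sigma$. Select one such piece from each $B$. The selected pieces are disjoint.

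A selected outer piece can be added to $\mathcal A$, which gains one member. If $A$ contains $s\ge2$ selected pieces, it can be replaced by any $s'$ of them with $2\le s'\le s$. This gains $s'-1$ members and uses $s'\le2(s'-1)$ new sets. The largest possible total gain is at least $|\mathcal B|-|\mathcal A|$, and every smaller gain can be realized. $\square$

We can now prove the main result.

**Theorem 1.** *Let $\hat S$ be subadditive and let an $(\alpha,\beta)$-solver be given. With $K=O(\alpha\beta^2\log2\beta)$ as above, the following hold for every $k\ge 2$.*

*(i) One can compute $k$ disjoint sets such that, for each $\ell\le k$, their $\ell$ largest ratios sum to at most $50K(h_k+\dots+h_{k-\ell+1})$.*

*(ii) If $\hat S$ is admissible, one can compute a partition of $V$ into exactly $k$ sets with*
$$\mathrm{BCut}(C_1,\dots,C_k)\le150K\sum_{j=1}^kh_j\le150K\cdot \mathrm{OPT}_k.$$

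**Proof:** (i) Let $M=\sum_v\hat S(\{v\})$. Then $\hat S\le M$, so every positive ratio is at least $1/M$. For $p=0,1,\dots$ put $\lambda_p=5^p/(2KM)$, and let $\mathcal B_p$ be the $K\lambda_p$-packing given by Lemma 3. Let
$$k_p=\min\big\{k,\ \max_{q\le p}|\mathcal B_q|\big\}.$$
We have $k_p=k$ once $\lambda_p\ge h_k$. This takes polynomially many steps, because $h_k$ is at most the total edge weight.

We construct $5K\lambda_p$-packings $\mathcal A_p$ of size $k_p$. Their members carry labels $j\le k_p$, subject to two conditions: each label is used at most twice, and a set with label $j$ has ratio at most $25Kh_j$.

The sets of $\mathcal B_0$ have ratio 0. Let $\mathcal A_0$ consist of $k_0$ of them, with distinct labels. If $k_p=k_{p-1}$, let $\mathcal A_p=\mathcal A_{p-1}$. Otherwise apply Lemma 4 to $\mathcal A_{p-1}$ and $\mathcal B_p$, with $\sigma=K\lambda_p=5K\lambda_{p-1}$ and $g=k_p-k_{p-1}$. Retained sets keep their labels. The at most $2g$ new sets receive labels from $\{k_{p-1}+1,\dots,k_p\}$, each label at most twice.

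Since $k_{p-1}<k$, such a label satisfies $j>k_{p-1}\ge N(\lambda_{p-1})$, and so $h_j>\lambda_{p-1}$. The new sets thus have ratio at most $5\sigma=25K\lambda_{p-1}<25Kh_j$. Both conditions are preserved, and they imply (i) when $k_p=k$.

(ii) Let $A_1,\dots,A_k$ be the sets from (i), where $A_1$ has the largest value of $\hat S$. Let $Z$ be the set of uncovered vertices. Since $A_1=(A_1\cup Z)\setminus(A_2\cup Z)$, inequality (4) gives an $i\in\{1,2\}$ with $\hat S(A_i\cup Z)\ge\hat S(A_1)/2$. Replace $A_i$ by $A_i\cup Z$. The complement of this set is $\bigcup_{j\neq i}A_j$, so
$$\phi(A_i\cup Z)\le\frac{2\sum_{j\ne i}\mathrm{cut}(A_j)}{\hat S(A_1)}\le2\sum_j\phi(A_j).$$
The resulting partition has value at most $3\sum_j\phi(A_j)$. Now use (i) with $\ell=k$, and (5). $\square$

By weak majorization, the sets in (i) are within a factor $50K$ of the best $k$ disjoint sets for every symmetric norm of the ratios simultaneously. This includes the largest ratio.

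Combining Theorem 1 with Proposition 1 answers the first question of the introduction.

**Corollary 1.** *An $\alpha$-approximation for balanced 2-cuts with symmetric submodular balancing functions gives, for all $k$, an $O(\alpha^3\log2\alpha)$-approximation for balanced $k$-cuts with monotone or symmetric submodular balancing functions. The same holds with "subadditive" in place of "submodular" throughout.*

The value of the spectral relaxation is the sum of the first $k$ eigenvalues. Up to a universal constant, the discrete problem obeys the same formula with Cheeger constants in place of eigenvalues.

**Corollary 2.** *For every admissible $\hat S$,*
$$\sum_{j=1}^kh_j\le \mathrm{OPT}_k\le150\sum_{j=1}^kh_j.$$

**Proof:** Repeat the proof of Theorem 1 with $K=1$, taking for $\mathcal B_p$ a largest $\lambda_p$-packing. $\square$

## 4 Logarithmic Approximation in Polynomial Time

The loss in Theorem 1 is linear in $\alpha$ when $\beta$ is bounded. We now construct a solver with $\alpha=O(\log n)$ and $\beta=9$. We use the following theorem of Räcke [15]; see [20, Sections 15.2–15.3] for this form.

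*For a weighted graph $H$ on at most $n$ vertices, one can compute in polynomial time weighted trees $T_i$ on the same vertex set, and probabilities $\pi_i$, such that for all $X$*
$$\mathrm{cut}_H(X)\le \mathrm{cut}_{T_i}(X)\ \text{ for all } i,\qquad\sum_i\pi_i\,\mathrm{cut}_{T_i}(X)\le\rho\,\mathrm{cut}_H(X),\tag{11}$$
*where $1\le\rho=O(\log n)$.*

Tree edges may have weight zero, which covers disconnected graphs.

It remains to handle the term $\mu$ on a tree with constant loss. The next lemma can be viewed as a cut analogue of the constant-distortion embedding of outerplanar graphs into random trees [21].

**Lemma 5.** *Let $T$ be a weighted tree on $U$, let $\mu\in\mathbb R_+^U$, and put $\kappa(X)=\mathrm{cut}_T(X)+\mu(X)$. One can find in polynomial time a laminar family $(P_v)_{v\in U}$ such that every $Y\subseteq U$ is the symmetric difference of a subfamily whose total $\kappa$-value is at most $9\kappa(Y)$.*

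**Proof:** Root $T$ at a vertex $o$. Let $v'$ be the parent of $v$, let $c_v$ be the weight of the edge $vv'$, and put $c_o=0$. Working upwards from the leaves, define
$$f(v)=\mu(v)+\sum_{u\text{ attached child of }v}f(u)+\sum_{u\text{ detached child of }v}c_u .\tag{12}$$
Here $v$ is *attached* if $v\ne o$ and $f(v)\le2c_v$, and *detached* otherwise. Let $P_v$ be the union of $\{v\}$ and the sets $P_u$ of its attached children. This family is laminar, and $\kappa(P_v)=f(v)+c_v$. So $\kappa(P_v)\le3c_v$ if $v$ is attached, and $\kappa(P_v)\le\frac32f(v)$ if $v$ is detached.

Let $x=\mathbf 1_Y$. Put $a_v=x_v-x_{v'}$ for attached $v$, and $a_v=x_v$ for detached $v$. Telescoping from each vertex up to the first detached vertex gives $x=\sum_va_v\mathbf 1_{P_v}$. As $a_v\in\{0,\pm1\}$, the set $Y$ is the symmetric difference of the $P_v$ with $a_v\ne0$. Their total $\kappa$-value is at most
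$$3\,\mathrm{cut}_T(Y)+\tfrac32F,\qquad\text{where } F=\sum_{v\text{ detached}}f(v)x_v.$$

Multiply (12) by $x_v$ and sum over $v$. This gives
$$F=\mu(Y)+\sum_{u\text{ attached}}f(u)(x_{u'}-x_u)+\sum_{u\ne o\text{ detached}}c_ux_{u'}.$$
A term of the first sum is at most $2c_u|x_{u'}-x_u|$. A term of the second is at most $c_u|x_{u'}-x_u|+\frac12f(u)x_u$. Hence $F\le\mu(Y)+2\,\mathrm{cut}_T(Y)+F/2$, that is, $F\le2\mu(Y)+4\,\mathrm{cut}_T(Y)$. The lemma follows. $\square$

**Theorem 2.** *There is a polynomial-time algorithm that, given a graph, a number $k$ and a value oracle for an admissible $\hat S$, returns a partition into exactly $k$ sets of value at most $O(\log n)\cdot \mathrm{OPT}_k$. It also returns $k$ disjoint sets of ratio at most $O(\log n)\cdot h_k$. The constants are universal. On forests both factors are $O(1)$.*

**Proof:** By Theorem 1 it suffices to give a polynomial-time $(9\rho,9)$-solver. Given $(U,\mu,R)$, compute the trees (11) for $H=G[U]$. Divide their weights by $\rho$ and apply Lemma 5 to each. Test all resulting sets $P$. Return one with $R(P)>0$ and $\mathrm{in}_U(P)/\rho+\mu(P)\le9R(P)$, and fail if there is none.

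Suppose that $R(Y)>0$ and $\mathrm{in}_U(Y)+\mu(Y)\le R(Y)$. By (11), one of the rescaled trees has $\kappa(Y)\le R(Y)$. Let $\mathcal P$ be the subfamily that Lemma 5 gives for $Y$ in this tree. The symmetric difference of a laminar family is the disjoint union, over its maximal members $P$, of $P$ minus the symmetric difference of the members strictly inside $P$. For all three types of instance, $R$ is subadditive and satisfies (4). So induction gives $R(Y)\le\sum_{P\in\mathcal P}R(P)$, and therefore
$$\sum_{P\in\mathcal P}\kappa(P)\le9R(Y)\le9\sum_{P\in\mathcal P}R(P).$$
The right side is positive, so some $P$ has $R(P)>0$ and $\kappa(P)\le9R(P)$. By (11), $\mathrm{in}_U(P)/\rho+\mu(P)\le\kappa(P)$. Thus the solver does not fail.

If $G$ is a forest, complete $G[U]$ to a tree with edges of weight zero and take $\rho=1$. $\square$

### 4.1 The asymmetric ratio Cheeger cut

The function $\hat S(C)=\min\{(k-1)|C|,|\overline C|\}$ used in [6, 7] is submodular, but it is not admissible for $k>2$. Since it depends only on $|C|$, the usual combination of (11) with dynamic programming [15] can be used instead.

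**Proposition 2.** *The asymmetric ratio Cheeger cut has a polynomial-time $O(\log n)$-approximation for every $k$.*

**Proof:** If $G$ has at least $k$ components, the problem is trivial. Otherwise, by (11), it suffices to give a constant-factor approximation on a tree with optimum $z^*>0$, and to return the best partition over all trees.

Divide the parts of an optimal partition of the tree into two groups, each consisting of a single part or of at most $2n/3$ vertices. This is possible: either a part of size at least $n/3$ forms one group, or we add parts to the first group until it reaches size $n/3$. In each group call a part with the largest $\hat S$ the *leader*.

Replace every other part by its connected component of smallest ratio, and give the remaining components to the leader of its group. By subadditivity, the ratios of these parts do not increase. A leader that changes ends with at most $2n/3$ vertices, so its $\hat S$-value drops by a factor of at most 3. Its new cut is at most the sum of the old cuts in its group. We obtain a partition of value at most $4z^*$ in which all parts except two are connected.

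Guess $z\in[z^*,2z^*]$ by doubling, and round the edge weights up to multiples of $z/n$. Since $1\le\hat S\le n$ on non-empty proper subsets, this partition now has value at most $6z$. Each of its parts has a cut of at most $6n^2$ units.

The best partition of this form is found by dynamic programming over subtrees, adding one child at a time. A state records:

- whether the root of the subtree lies in the first leader, the second leader or an ordinary part;
- the current size and cut of both leaders, and of the ordinary part containing the root;
- the number of completed ordinary parts.

Its value is the least total ratio of the completed parts. There are polynomially many states, and the result has value at most $6z\le12z^*$. $\square$

## 5 A Nearly Matching Lower Bound

We show that Theorem 2 is optimal for admissible functions up to a factor $O(\log\log n)$. The bound holds already for $k=2$ and graphs of treewidth two, and it needs no complexity assumption. The graphs are recursive diamonds, as in the lower bounds for tree embeddings in [21]. Demands on all levels of such a recursion also appear in [22].

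**Theorem 3.** *There is a constant $c>0$ such that, for infinitely many $n$, there is an unweighted series-parallel graph on $n$ vertices with the following property. Consider any randomized algorithm that makes at most $\exp\big(c(\log n/\log\log n)^2\big)$ value queries. Then there is a symmetric subadditive $\hat S$ for which, with probability $1-o(1)$, the returned 2-cut has value at least $c\,\frac{\log n}{\log\log n}\,\mathrm{OPT}_2$.*

**Proof:** Fix a large integer $d$ and put $p=d^2$. We define *links* of levels $0,\dots,d$. There is a single link $\{s,t\}$ of level 0. Each link $\{x,y\}$ of level $j<d$ receives $p$ new vertices $z_1,\dots,z_p$, and $p$ pairs of children $\{x,z_i\},\{z_i,y\}$ of level $j+1$. A link $e$ of level $j$ has capacity $u(e)=p^{d-j}$. The edges of $G$ are the links of level $d$. We have $\log n=\Theta(d\log d)$, so $d=\Theta(\log n/\log\log n)$. There are fewer than $n$ links of level below $d$.

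In every pair, *choose* one link uniformly and independently. Mark the link of level 0 and, recursively, the chosen children of marked links. On each level the marked links have total capacity $p^d$. Let $H$ be the graph of marked links, weighted by capacity, and put
$$\hat S(X)=\max\{4\,\mathrm{cut}_G(X),\ \mathrm{cut}_H(X)\}.$$
This function is symmetric, subadditive, and positive on non-empty proper subsets.

*A good cut exists.* Put $s$ and $t$ on opposite sides. Put each new vertex $z_i$ on the side of the other endpoint of the unchosen link of its pair. By induction, exactly the marked links are separated. This cut has $\mathrm{cut}_G=p^d$ and $\mathrm{cut}_H=(d+1)p^d$. Hence $\mathrm{OPT}_2\le2/(d+1)$.

*A fixed set almost never detects $H$.* Fix $X\subseteq V$ independently of the choices. For a link $e$, let $g(e)$ be the number of edges of $G$ that equal or descend from $e$ and are separated by $X$. Let $y(e)$ be the total capacity of the separated links among $e$ and its descendants along chosen links. For the link of level 0, these quantities are $\mathrm{cut}_G(X)$ and $\mathrm{cut}_H(X)$.

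If a link $e$ of level below $d$ is separated, then exactly one link in each of its $p$ pairs is separated. By induction, $g(e)\ge u(e)$ for every separated $e$. Call a separated link of level below $d$ *bad* if fewer than $p/4$ of its $p$ separated children are unchosen. By Hoeffding's inequality this has probability at most $\exp(-p/8)$.

Suppose that no link is bad. We show $y(e)\le4g(e)$ by induction from level $d$, where $y=g$. If $e$ is separated, its unchosen children contribute at least $\frac p4\cdot\frac{u(e)}p=\frac{u(e)}4$ to $g(e)$. Summing over the children $e'$ of $e$, we get in all cases
$$y(e)=u(e)\,\mathbf 1[e\text{ separated}]+\sum_{e'\text{ chosen}}y(e')\le4\sum_{e'\text{ unchosen}}g(e')+4\sum_{e'\text{ chosen}}g(e')=4g(e).$$
Consequently
$$\Pr\big[\hat S(X)\ne4\,\mathrm{cut}_G(X)\big]\le n\exp(-p/8).\tag{13}$$

*The algorithm misses the good cut.* Take a deterministic algorithm with at most $\exp(p/16)$ queries, and run it with the oracle $4\,\mathrm{cut}_G$. Its queries and its output are then fixed sets. By (13) and $\log n=o(p)$, with probability $1-o(1)$ the function $\hat S$ agrees with $4\,\mathrm{cut}_G$ on all of them. In that event the algorithm behaves identically on $\hat S$, and returns a 2-cut of value
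$$\tfrac12\ge\tfrac{d+1}4\,\mathrm{OPT}_2.$$
For a randomized algorithm, average over its random bits and then fix a suitable outcome of the choices. $\square$

## 6 Conclusion

For monotone or symmetric subadditive balancing functions, the balanced $k$-cut problem reduces to 2-cut problems that have exact continuous relaxations, and the loss does not grow with $k$ or $n$. The reduction yields a polynomial-time $O(\log n)$-approximation, which is optimal for this class up to a factor $O(\log\log n)$ in the value-oracle model. We have not optimized the constants and make no claim about practical performance.

Two questions remain open. The function in Theorem 3 is a maximum of two cut functions and need not be submodular, so a better factor may be possible in the submodular case. Also, Theorem 1(i) holds for all non-negative submodular functions, but our passage to partitions and our solver both use (4). We do not know whether Theorem 2 extends to all submodular functions that are neither monotone nor symmetric.
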